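# Exact Bayesian model selection from the statistics of the approximate Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Laplace approximation (ALA) scores all submodels of a generalized linear model from one set of least-squares statistics. It selects a certain model consistently, but its model probabilities come with no guarantee. We show that the same statistics support exact Bayesian inference. For Gaussian covariates with arbitrary unknown covariance, and any response distribution, we derive the finite-sample posterior given the Gram matrix and adaptively chosen matrix–vector products. With one product and Zellner-type priors, each model is scored by a univariate integral that depends on the data only through its $R^2$. Suppose that models have at most $s$ out of $p$ variables. If $s\log(ep/s)=o(n)$, a closed form involving neither the link nor the response distribution approaches this posterior in total variation. Its credible sets and false discovery rates are therefore calibrated, with no eigenvalue or minimum-signal conditions. Three more products recover the posterior given all the data when $s\log(ep/s)=o(\sqrt n)$ in logistic regression, and in nearly the same range in Poisson regression. A weaker form of calibration extends to correlated non-Gaussian designs.

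---

Bayesian model selection is worth its cost because it measures how uncertain the selection is. Outside Gaussian linear regression that cost is high, as each model requires an integral whose evaluation revisits the data. Rossell, Abril and Bhattacharya (2021) proposed the ALA to avoid this. It expands the log-likelihood at a point common to all models, so that a model is scored by a least-squares calculation on the stored statistics $(Z^TZ,Z^Ty)$. They proved that the resulting probabilities concentrate on one model when signals are strong enough. They also showed that ALA does not estimate the integrated likelihood consistently, and that importance weights towards the posterior can degenerate. Its connection to exact inference, and the theory for refined expansion points, were left open. In particular, it was not known what such probabilities mean when many models remain plausible.

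We answer this by conditioning on the stored statistics, instead of approximating the likelihood with them. Conditional probabilities are calibrated whatever information the statistics discard, so the difficulty lies in computing them. For Gaussian covariates, the part of the design that was not stored is a uniformly distributed rotation, which can be integrated out. We show that this remains true when further statistics are chosen adaptively, as when one moves the expansion point.

The simplest consequence is the following. Let $R_\gamma^2$ be the coefficient of determination from the least-squares fit of $y$ on the $p_\gamma$ covariates of model $\gamma$, and put

$$
\tilde p(\gamma\mid S)\ \propto\ p(\gamma)\;{}_2F_1\!\left(\frac{n-4}{2},\frac12;\frac{p_\gamma}{2};R_\gamma^2\right), \tag{1}
$$

where $S$ denotes the least-squares statistics. Under the conditions below, (1) is within $o(1)$ in total variation of the true conditional distribution of $\gamma$ given $S$. The same formula serves for logistic, probit and Poisson regression, and for unknown links. The posterior need not concentrate, and the covariates may be arbitrarily close to collinear.

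Two restrictions should be kept in mind. Our guarantees are Bayesian, in that they average over the prior, which is the notion of validity used by Monahan and Boos (1992). Also, the exact results need a rotation-invariant design. Rossell et al. give a Poisson example with squared covariates in which ALA selects spurious terms, so least squares cannot be trusted for every design.

Least squares has long been known to estimate the right direction under Gaussian covariates and a nonlinear link (Brillinger, 1983; Li and Duan, 1989). High-dimensional versions concern estimation error and support recovery (Thrampoulidis et al., 2015; Neykov et al., 2016). Posteriors given insufficient statistics were studied by Doksum and Lo (1990). The test-based Bayes factors of Johnson (2005) and Held et al. (2015), and the quasi-Bayes factors of Hadj-Amar and Jewson (2026), rest on limits for fixed models. In high dimensions, Lee et al. (2025), improving on Barber et al. (2016), justify model-by-model Laplace approximations when $s^3\log p=o(n)$. Katsevich and Katsevich (2026) expand a single Laplace integral in larger dimensions. Hou et al. (2024) prove consistency of a one-step approximation whose cost per model grows with $n$, and Li and Lu (2026) give a Bernstein–von Mises theorem when the posterior settles on one model. We know of no earlier result showing that model probabilities computed from shared least-squares statistics are valid for high-dimensional nonlinear regression.

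Some of our tools are borrowed. Rotation arguments for correlations go back to Fisher (1928), and Lapidoth (1996) used them for Gaussian codebooks with non-Gaussian noise. Conditioning a random matrix on adaptive products is central to the analysis of iterative algorithms (Bolthausen, 2014; Rangan et al., 2019; Celentano et al., 2020). For non-Gaussian designs we use Lindeberg's method for partition functions, as in Korada and Montanari (2011).

Sections 1 and 2 set out the likelihood and prior. Section 3 gives the exact posteriors. Section 4 proves calibration of (1), bounds the information lost relative to the full data, and treats non-Gaussian designs. Section 5 discusses what remains open. All proofs are in the supplementary material.

## 1. Likelihood

Let $Z$ be an $n\times p$ design with centered columns, $n\ge4$, $m=n-1$ and $G=Z^TZ$. A model $\gamma$ selects $p_\gamma$ columns $Z_\gamma$, with Gram matrix $G_\gamma$ and projection matrix $H_\gamma$. The parameter is $\theta=(\gamma,\beta,\alpha,\phi)$, where $\beta$ vanishes outside $\gamma$ and $\phi$ is any nuisance parameter. Given $(Z,\theta)$, the response has density

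$$
f(y\mid\eta,\phi),\qquad \eta=\alpha\mathbf 1+Z\beta, \tag{2}
$$

with respect to a $\sigma$-finite measure $\mu$. For now $f$ is arbitrary, so (2) covers censored and dependent responses. All spaces are standard Borel, and $E$ averages over $(Z,\theta,y)$ unless stated otherwise. Until Section 4.3 we assume the following.

**(C1)** $OZ$ has the same law as $Z$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$.

These are the left-spherical designs of Dawid (1977), adapted to centering. Condition (C1) holds if the rows before centering are i.i.d. Gaussian, with any mean and covariance. It places no restriction on the law of $G$, which need not be known.

We next describe what is stored. Start from $T_0=(y,G)$. At step $t=1,\dots,k$, use a measurable function of $T_{t-1}$ to do one of two things:

- (a) choose a vector $v_t\in\mathbb R^n$;
- (b) choose $x_t\in\mathbb R^p$ and compute $v_t=Zx_t$.

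Then set $T_t=(T_{t-1},v_t,Z^Tv_t)$. Either step costs one matrix–vector product with the design. We call $T=T_k$ a *summary with $k$ products*, and take $k\le n-3$. ALA at $\beta=0$ uses $k=1$ and $v_1=y$. The gradient at a new expansion point takes one step of each type.

Write $V=(v_1,\dots,v_k)$ and $\mathcal V=\mathrm{span}(\mathbf 1,v_1,\dots,v_k)$. Let $\eta_\parallel$ and $\eta_\perp$ be the projections of $\eta$ on $\mathcal V$ and $\mathcal V^\perp$. Both $\eta_\parallel$ and $\|\eta_\perp\|$ are functions of $(\theta,T)$, because

$$
\mathbf 1^T\eta=n\alpha,\qquad v_t^T\eta=\alpha v_t^T\mathbf 1+\beta^TZ^Tv_t,\qquad \|\eta\|^2=n\alpha^2+\beta^TG\beta .
$$

## 2. Prior

The general result asks little of the prior.

**(C2)** The law of $\theta$ given $Z$ is a probability distribution $\Pi(d\theta\mid G)$ that depends on $Z$ only through $G$.

This allows spike-and-slab priors, as well as the group Zellner priors, non-local priors and hierarchical constraints of Rossell et al. For explicit formulas we use a special case.

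**(C3)** The model $\gamma\sim p(\gamma)$ is independent of $Z$. If $p(\gamma)>0$, then $p_\gamma\ge1$ and $G_\gamma$ is almost surely invertible. Given $(\gamma,Z)$,

$$
\beta_\gamma=\tau\sqrt m\,G_\gamma^{-1/2}a,
$$

where $a$ is uniform on the unit sphere of $\mathbb R^{p_\gamma}$ and, independently, $(\alpha,\tau,\phi)\sim\pi_\gamma$ with $\tau>0$.

Here $\tau$ is the sample standard deviation of the linear predictor. Zellner's prior $N(0,g\phi G_\gamma^{-1})$ has $\tau^2=g\phi\chi^2_{p_\gamma}/m$, and all its mixtures over $g$ (Liang et al., 2008) satisfy (C3). We write $u=Z\beta/\|Z\beta\|$, so that $\eta=\alpha\mathbf 1+\tau\sqrt m\,u$.

## 3. Exact posterior probabilities

### 3.1 General summaries

Where ALA replaces the likelihood by a Taylor expansion, exact conditioning replaces it by the spherical average

$$
\bar f(\theta)=E_\omega\, f\big(y\mid \eta_\parallel+\|\eta_\perp\|\,\omega,\ \phi\big), \tag{3}
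$$

where $\omega$ is uniform on the unit sphere of $\mathcal V^\perp$. This is a function of $(\theta,T)$ alone.

**Theorem 1.** *Assume (C1)–(C2). For any summary $T$ with $k$ products, the conditional law of $\theta$ given $T$ is proportional to $\bar f(\theta)\,\Pi(d\theta\mid G)$. Under (C3),*

$$
p(\gamma\mid T)\ \propto\ p(\gamma)\,\Psi\big(\pi_\gamma,\ p_\gamma,\ V^TH_\gamma V\big),
$$

*for a function $\Psi$ that depends on $(f,y,V)$ and is common to all models.*

No correction is needed for having chosen the products from the data. The $k\times k$ matrix $V^TH_\gamma V$ is a least-squares calculation on stored quantities. As $k$ increases the probabilities $p(\gamma\mid T_k)$ form a martingale, and each is an exact posterior.

### 3.2 Least-squares statistics

Let $v=v(y)$ be any centered unit vector computed from $y$, and put

$$
S=(G,Z^Tv),\qquad R_\gamma^2=v^TH_\gamma v,\qquad r=u^Tv .
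$$

Thus $r$ is the sample correlation between $v$ and the true linear predictor. Let $q_\gamma$ be its density given $\gamma$. To simulate from $q_\gamma$, draw $u$ uniformly among centered unit vectors, draw $(\alpha,\tau,\phi)\sim\pi_\gamma$, and draw $y$ from (2). No covariates are involved. This univariate density is all that one needs to know about the response model.

**Theorem 2.** *Assume (C1) and (C3). For every $n\ge4$, $p$ and $f$,*

$$
p(\gamma\mid S)\ \propto\ p(\gamma)\;E_U\!\left[\frac{q_\gamma(R_\gamma U)}{(1-R_\gamma^2U^2)^{(n-4)/2}}\right], \tag{4}
$$

*where $U$ is the first coordinate of a uniform unit vector in $\mathbb R^{p_\gamma}$.*

### 3.3 A closed form

For $p_\gamma\ge2$ we have $U^2\sim\mathrm{Beta}(1/2,(p_\gamma-1)/2)$, and for $p_\gamma=1$ we have $U^2=1$. Replacing $q_\gamma$ in (4) by a constant therefore gives (1), by Euler's integral for ${}_2F_1$.

This can be compared with the curvature-adjusted ALA of Rossell et al., whose exponent equals $(n-1)R_\gamma^2/2$. Take two one-variable models whose values of $R^2$ differ by $O(1/n)$ and stay away from 1. Their log Bayes factor under (1) is

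$$
\frac{n(R_\gamma^2-R_{\gamma'}^2)}{2(1-R_\gamma^2)}+o(1).
$$

Hence the adjusted exponent understates the evidence by the factor $1-R_\gamma^2$.

## 4. Theory

We now let $n\to\infty$. The dimension $p$, the law of $G$ and the model prior may all change with $n$. We write $d_{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence.

### 4.1 Calibration in high-dimensional problems

The conditions are as follows.

**(D1)** The $y_i$ are real and conditionally independent, with a density $f_1(y_i\mid\eta_i,\phi)$ that does not depend on $n$. Also $v=(y-\bar y\mathbf 1)/\|y-\bar y\mathbf 1\|$, or a fixed centered unit vector if $y$ is constant.

**(D2)** $\pi_\gamma=\pi$ for all $\gamma$ and $n$, and $(\alpha,\tau)$ has a Lebesgue density given $\phi$.

**(D3)** Let $\xi\sim N(0,1)$ and $Y\mid\xi\sim f_1(\cdot\mid\alpha+\tau\xi,\phi)$. For $\pi$-almost every $(\alpha,\tau,\phi)$, $Y$ is non-constant with a finite fourth moment. Under $\pi$, the correlation $\rho(\alpha,\tau,\phi)=\mathrm{Corr}(\xi,Y)$ has a density $q_\infty$.

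**(D4)** For a sequence $K_n\ge1$, the prior probability of $\Gamma_n=\{\gamma: p_\gamma+\log(1/p(\gamma))\le K_n\}$ tends to 1.

Condition (D2) gives the total signal strength a prior that does not depend on model size, in the spirit of Guan and Stephens (2011). Under it all $q_\gamma$ equal one density $q_n$.

Given (D2), Condition (D3) holds for logistic, probit and Poisson regression. In these models $\rho$ is real-analytic and positive on $\{\tau>0\}$, and tends to 0 with $\tau$. Its gradient is therefore nonzero almost everywhere, so it has a density. Since $\phi$ may index the link, the link need not be known.

Condition (D4) only defines the complexity $K_n$. If the model size is uniform on $\{1,\dots,s\}$, and models of equal size are equally likely, it holds with $K_n=O(s\log(ep/s))$.

Part (i) below uses the link through $q_\infty$ and has no restriction on dimension. Part (ii) uses no knowledge of $f_1$ or $\pi$.

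**Theorem 3.** *Assume (C1), (C3) and (D1)–(D3).*

*(i) Let $p_\infty(\gamma\mid S)$ be given by (4) with $q_\infty$ in place of $q_\gamma$, and be arbitrary where this cannot be normalized. Then*

$$
E\,d_{TV}\big(p(\cdot\mid S),\,p_\infty(\cdot\mid S)\big)\le 2\,d_{TV}(q_n,q_\infty)\longrightarrow0 .
$$

*The bound does not depend on $p$, the law of $G$ or the model prior.*

*(ii) If (D4) holds with $K_n=o(n)$, then the closed form (1) satisfies*

$$
\epsilon_n:=E\,d_{TV}\big(p(\cdot\mid S),\,\tilde p(\cdot\mid S)\big)\longrightarrow0 .
$$

**Corollary 1.** *Assume the conditions of Theorem 3(ii). The following hold for decisions based on $S$.*

*(i) A set of models with $\tilde p$-probability at least $1-x$ contains the true model with probability at least $1-x-\epsilon_n$.*

*(ii) A selection of variables with $\tilde p$-expected false discovery proportion at most $x$ has false discovery rate at most $x+\epsilon_n$.*

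*(iii) For any loss on $\gamma$ with values in $[0,1]$, a rule minimizing the $\tilde p$-expected loss has Bayes risk within $2\epsilon_n$ of the best rule based on $S$.*

By Part (iii), even an analyst who knows the true response model cannot asymptotically improve on (1) using the same statistics.

### 4.2 Recovering the full posterior

We next bound what a summary loses. Suppose that $\phi$ is known, and that $\ell(\eta)=\log f(y\mid\eta,\phi)$ is finite and continuously differentiable in $\eta$. The loss is small once the summary contains a good expansion point and the gradient there. No Hessian at that point is needed, and $\ell$ need not be concave.

**Theorem 4.** *Assume (C1)–(C2). Let $T$ be a summary with $k$ products, and let $\eta_0$ be a function of $T$ such that $\eta_0\in\mathcal V$ and $\nabla\ell(\eta_0)\in\mathcal V$. Put*

$$
J=\frac{\|\eta-\eta_0\|^2}{n-k-2}\;E\big(\|\nabla\ell(\eta)-\nabla\ell(\eta_0)\|^2\ \big|\ \theta,T\big).
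$$

*Then the posteriors of $\theta$, and hence those of $\gamma$, satisfy*

$$
E\,\mathrm{KL}\big(p(\cdot\mid y,Z),\,p(\cdot\mid T)\big)\le \tfrac12EJ,\qquad
E\,d_{TV}\big(p(\cdot\mid y,Z),\,p(\cdot\mid T)\big)\le E\min\{2,\sqrt J\}.
$$

In logistic regression, for instance, $J\le\|\eta-\eta_0\|^4/[16(n-k-2)]$.

Consider a canonical generalized linear model, so that $\ell(\eta)=y^T\eta-\sum_ib(\eta_i)$ up to a constant. We build a summary with four products.

1. Take $v_1=v$, and let $\hat\gamma$ maximize $R_\gamma$ over $\Gamma_n$.
2. Take $v_2=\sqrt m\,H_{\hat\gamma}v/R_{\hat\gamma}$, which is a step of type (b).
3. Obtain $v_3$ by truncating the entries of $v_2$ to $[-2\sqrt{\log n},2\sqrt{\log n}]$. Let $\eta_0$ maximize $\ell$ over $\mathrm{span}(\mathbf 1,v_3)$, with $\eta_0=0$ if there is no maximizer.
4. Take $v_4=y-b'(\eta_0)$.

The only likelihood optimization has two parameters. The least-squares subset search in Step 1 avoids eigenvalue conditions. It may be replaced by any fit computed from $S$ that attains the rate in Lemma S3.

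**Corollary 2.** *Assume (C1), (C3) and (D1)–(D4). Suppose that $b''$ is continuous and $0<b''(t)\le Le^{L|t|}$ for some $L$. Let $L_n=1+\sup\{b''(t):|t|\le(\log n)^{2/3}\}$. If $L_n^3K_n=o(\sqrt n)$, the summary above satisfies*

$$
E\,d_{TV}\big(p(\cdot\mid y,Z),\,p(\cdot\mid T)\big)\longrightarrow0 .
$$

For logistic regression the condition is $K_n=o(\sqrt n)$. For Poisson regression it holds if $K_n\le n^{1/2-\epsilon}$ for some $\epsilon>0$. In this range the importance weights $p(\gamma\mid y,Z)/p(\gamma\mid T)$ converge to 1 in $L_1$ under the proposal. The range exceeds the $s^3\log p=o(n)$ of Lee et al. (2025), although their results are frequentist and allow other designs. Outside it, $p(\gamma\mid T)$ is still exactly calibrated by Theorem 1.

### 4.3 Non-Gaussian designs

We now drop (C1) and the centering of $Z$, and take $\theta=(\gamma,\beta)$ with $\gamma\in\{0,1\}^p$.

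**(E1)** The rows are $z_i=Aw_i$ for a deterministic $p\times d$ matrix $A$, where $d$ and $A$ may change with $n$. The $w_{ij}$ are i.i.d. from a fixed sub-Gaussian law whose first three moments are $0,1,0$.

**(E2)** The $y_i$ are conditionally independent and binary, with $P(y_i=1\mid Z,\theta)=F(z_i^T\beta)$. The fixed function $F:\mathbb R\to(0,1)$ is strictly increasing, with four bounded continuous derivatives.

**(E3)** The prior $\Pi$ does not depend on $Z$. Almost surely under it, $\|A^T\beta\|_2=\tau$ and $\|A^T\beta\|_4^4\le1/s_n$, where $\tau>0$ is fixed and $s_n\to\infty$.

The covariates may thus be discrete and correlated. One can read $s_n$ as the effective number of independent components in the linear predictor. With $\xi\sim N(0,1)$, put

$$
\mu_0=EF(\tau\xi),\qquad \mu_1=EF'(\tau\xi),\qquad \tilde y=\frac{y-\mu_0\mathbf 1}{\mu_1},\qquad \sigma^2=\frac{\mu_0(1-\mu_0)}{\mu_1^2}-\tau^2,
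$$

$$
\tilde\Pi(d\theta)\ \propto\ \exp\big\{-\|\tilde y-Z\beta\|^2/(2\sigma^2)\big\}\,\Pi(d\theta). \tag{5}
$$

For the logistic link, setting $\tau=0$ in these constants gives exactly the quadratic used by ALA.

The next theorem says that an event ruled out by (5) with enough confidence does not happen to the true parameter. The event may involve posterior draws, which allows for data-dependent selections.

**Theorem 5.** *Assume (E1)–(E3). Fix $M\ge1$, and let $\theta^1,\dots,\theta^M$ be independent draws from $\tilde\Pi$ given the data. Let $\mathcal A_n$ be deterministic measurable sets of $(M+1)$-tuples. If $\log(1/\delta_n)/(1+n/s_n)\to\infty$, then*

$$
P\Big((\theta,\theta^1,\dots,\theta^M)\in\mathcal A_n\ \text{ and }\ \tilde\Pi^{\otimes(M+1)}(\mathcal A_n)\le\delta_n\Big)\longrightarrow0 .
$$

When $n=O(s_n)$, any $\delta_n\to0$ is allowed. The inclusion probabilities $\tilde p_j=\tilde\Pi(\gamma_j=1)$ are then calibrated, under a weak-dependence condition that can be assessed from posterior samples.

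**Corollary 3.** *Assume (E1)–(E3) with $n=O(s_n)$. Suppose that $p^{-2}\sum_{j,j'}|\mathrm{Cov}_{\tilde\Pi}(\gamma_j,\gamma_{j'})|\to0$ in probability. Then, for every continuous $g$ on $[0,1]$,*

$$
\frac1p\sum_{j=1}^pg(\tilde p_j)\,(\gamma_j-\tilde p_j)\longrightarrow0\quad\text{in probability.}
$$

## 5. Discussion

For Gaussian designs, the savings of ALA do not require giving up exact Bayesian inference. Its statistics have a tractable posterior in every dimension. A single closed form approximates that posterior for a wide class of response models, and in sparse problems a few more products restore the information in the full data.

Several questions remain. For $k>1$, Theorem 1 reduces each model to a $k\times k$ matrix, but we have not studied the numerical evaluation of $\Psi$. We have not shown that the order $\sqrt n$ in Corollary 2 is necessary. Theorem 3 gives no rate, and the finite-sample accuracy of (1) has not been examined numerically. Finally, Theorem 5 is weaker than closeness in total variation and assumes a known signal strength. It does not cover designs that contain nonlinear functions of the same covariate.

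# Supplementary material

Sections S1–S2 prove the exact formulas. Section S3 contains auxiliary results, and Sections S4–S8 prove the results of Section 4. The letter $C$ denotes constants that do not depend on $n$. For two joint laws $P,P'$ of a pair $(X,Y)$, the triangle inequality gives

$$
E_P\,d_{TV}(P_{X\mid Y},P'_{X\mid Y})\le2\,d_{TV}(P,P'). \tag{S.1}
$$

## S1. Proof of Theorem 1

The strategy is to show that a random rotation preserving the summary also preserves the law $\nu$ of $Z$.

Fix $y$. Let $\mathcal O_t(Z)$ be the group of orthogonal matrices that fix $\mathbf 1,v_1,\dots,v_t$. Such a matrix changes neither $G$ nor any product computed so far. By induction over the steps,

$$
T_t(OZ)=T_t(Z)\qquad\text{for all }O\in\mathcal O_t(Z). \tag{S.2}
$$

Let $\mathcal M_t$ be the Markov kernel that sends $Z$ to $OZ$, with $O$ Haar distributed on $\mathcal O_t(Z)$. We claim that

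$$
\nu\mathcal M_t=\nu . \tag{S.3}
$$

For $t=0$ this follows from (C1). For the inductive step, fix $Z$ and let $O'$ be Haar on $\mathcal O_{t-1}(Z)$. By (S.2), step $t$ makes the same choice for $O'Z$ as for $Z$.

- For a step of type (a), $\mathcal O_t(O'Z)=\mathcal O_t(Z)$.
- For a step of type (b), $v_t(O'Z)=O'v_t(Z)$, so $\mathcal O_t(O'Z)=O'\mathcal O_t(Z)O'^T$.

Applying $\mathcal M_t$ to $O'Z$ therefore gives $O''O'Z$ or $O'O''Z$, respectively, where $O''$ is Haar on $\mathcal O_t(Z)\subseteq\mathcal O_{t-1}(Z)$ and independent of $O'$. Both $O''O'$ and $O'O''$ are Haar on $\mathcal O_{t-1}(Z)$. Hence $\mathcal M_{t-1}\mathcal M_t=\mathcal M_{t-1}$, and $\nu\mathcal M_t=\nu\mathcal M_{t-1}\mathcal M_t=\nu$.

Let $O$ be Haar on $\mathcal O_k(Z)$, and note that $\alpha\mathbf 1+OZ\beta=O\eta$. By (C2), (S.2) and (S.3), every measurable $g\ge0$ satisfies

$$
Eg(\theta,T,Z)=\iiint E_O\big[g(\theta,T,OZ)\,f(y\mid O\eta,\phi)\big]\,\Pi(d\theta\mid G)\,\nu(dZ)\,\mu(dy). \tag{S.4}
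$$

Here $O\eta=\eta_\parallel+\|\eta_\perp\|\omega$, with $\omega$ as in (3). Take $g$ free of its last argument. Then (S.4) shows that $(\theta,T)$ has law $\bar f(\theta)\,\Pi(d\theta\mid G)\,\lambda(dT)$, where $\lambda$ is the image of $\mu\otimes\nu$ under $T$. This measure is $\sigma$-finite because $T$ contains $y$. The first claim follows.

Under (C3), for given $(y,V)$, $\bar f$ is a function of $(\alpha,\tau,\phi,V^Tu)$. We have $V^Tu=Ba$ with $B=V^TZ_\gamma G_\gamma^{-1/2}$. Since $a$ is uniform, the law of $Ba$ depends only on $p_\gamma$ and $BB^T=V^TH_\gamma V$. Integrating $\bar f$ over the prior gives the second claim. ∎

## S2. Proof of Theorem 2

Conditionally on $(\theta,G)$, the design still satisfies (C1) and $\beta$ is a constant. Hence $u$ is uniform among centered unit vectors. The law of $y$ depends only on $(u,\alpha,\tau,\phi)$, so $r$ is independent of $(a,G)$ given $\gamma$. It has a density, because the law of $(u,y)$ is dominated by the product of the uniform law and $\mu$.

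Apply (S.3) conditionally on $(\theta,G)$, with the single product $v_1=Z\beta$. It shows that $(Z,y)$ and $(OZ,y)$ have the same conditional law, where $O$ is Haar on the group fixing $\mathbf 1$ and $u$. Since $(OZ)^Tv=Z^TO^Tv$, the law of $(\gamma,a,r,S)$ is unchanged if $v$ is replaced by

$$
v'=ru+\sqrt{1-r^2}\;\omega . \tag{S.5}
$$

Here, given $(\theta,Z,y)$, the vector $\omega$ is uniform on the unit sphere of $\{\mathbf 1,u\}^\perp$.

Two centered designs with the same Gram matrix differ by an orthogonal map fixing $\mathbf 1$, and this map carries $u$ and $\omega$ along. So the conditional law of $Z^Tv'$ depends only on $(\gamma,a,G,r)$. It follows that the law of $(\gamma,a,r,S)$ depends on $f$ and $\pi_\gamma$ only through $q=(q_\gamma)$. Call this law $P_q$. Representation (S.5) defines $P_q$ for any densities $q_\gamma$ on $(-1,1)$.

Now take a response that is independent of $(Z,\theta)$. Then $(\gamma,a)$ is independent of $S$, and every $q_\gamma$ equals the density $q_{\rm null}(t)\propto(1-t^2)^{(n-4)/2}$ of one coordinate of a uniform unit vector in $\mathbb R^m$. For general $q$,

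$$
\frac{dP_q}{dP_{q_{\rm null}}}=\frac{q_\gamma(r)}{q_{\rm null}(r)},\qquad r=a^TG_\gamma^{-1/2}Z_\gamma^Tv .
$$

The vector $G_\gamma^{-1/2}Z_\gamma^Tv$ is a function of $S$ and has norm $R_\gamma$. Averaging over $a$, the density of $(\gamma,S)$ relative to its null law is

$$
E_U\big[q_\gamma(R_\gamma U)/q_{\rm null}(R_\gamma U)\big]. \tag{S.6}
$$

This gives (4), under every $P_q$. ∎

## S3. Auxiliary results for Theorems 3 and 5

Lemma S1 is a local limit theorem that allows discrete responses. Its proof uses the coupling of Mineka (1973).

**Lemma S1.** *Let $(\xi_i,y_i)$ be i.i.d. real pairs with finite fourth moments. Suppose that $y_1$ is non-constant and that $\xi_1$ has a Lebesgue density given $y_1$. Put*

$$
X_i=(\xi_i,\ \xi_i^2,\ \xi_iy_i),\qquad W_n=n^{-1/2}\sum_{i=1}^n(X_i-EX_i),\qquad \bar W_n=E(W_n\mid y).
$$

*Then $\bar W_n=O_P(1)$, the matrix $\Omega=E\,\mathrm{Cov}(X_1\mid y_1)$ is nonsingular, and*

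$$
E\,d_{TV}\big(\mathcal L(W_n\mid y),\ N(\bar W_n,\Omega)\big)\to0 .
$$

*Proof.* The first claim holds because $E\|W_n\|^2$ is constant. Suppose that $c^T\Omega c=0$. Then, for almost every $y_1$, the polynomial $(c_1+c_3y_1)\xi+c_2\xi^2$ is constant on a set of positive measure. As $y_1$ is non-constant, $c=0$.

By the strong law and Lindeberg's theorem, for almost every sequence $(y_i)$ the conditional law of $W_n-\bar W_n$ converges weakly to $N(0,\Omega)$. Let $\zeta\sim N(0,I_3)$ be independent of everything else. For $\epsilon>0$, the conditional density of $W_n-\bar W_n+\epsilon\zeta$ then converges pointwise, and so in $L_1$, to that of $N(0,\Omega+\epsilon^2I)$.

It remains to remove $\epsilon\zeta$. Let $\Delta_n(x)$ be the total variation distance between the laws of $(y,\sum_iX_i)$ and $(y,\sum_iX_i+x)$. We show that

$$
\Delta_n(x)\le C(1+\|x\|)/\sqrt n . \tag{S.7}
$$

Consider a block of three observations, and let $B=X_1+X_2+X_3$. If $y_1,y_2,y_3$ are not all equal, the Jacobian determinant of $(\xi_1,\xi_2,\xi_3)\mapsto B$ is a nonzero polynomial, so $B$ has a conditional density. Translation is continuous in $L_1$. Hence there are $h_0,c_0>0$ such that, whenever $\|h\|\le h_0$, the laws of $(y_{1:3},B)$ and $(y_{1:3},B-h)$ dominate a common measure $\lambda$ of mass $c_0$.

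The law of $(y_{1:3},B)$ then dominates the average of $\lambda$ and its translate by $h$. So a block can be generated in such a way that, with probability $c_0$, it equals a draw from $\lambda/c_0$ with $h$ times an independent fair coin added to $B$.

Do this for $\lfloor n/3\rfloor$ disjoint blocks, and condition on everything except the coins. Then $y$ is fixed and $\sum_iX_i$ is a constant plus $h\,\mathrm{Bin}(N,1/2)$, where $N\sim\mathrm{Bin}(\lfloor n/3\rfloor,c_0)$. The distance between $\mathrm{Bin}(N,1/2)$ and its unit shift is its largest atom, which is at most $(N+1)^{-1/2}$. Since $E(N+1)^{-1}\le3/(c_0n)$, we get $\Delta_n(h)\le C/\sqrt n$. Subadditivity of $\Delta_n$ gives (S.7).

Therefore $(y,W_n)$ and $(y,W_n+\epsilon\zeta)$ are within $E\Delta_n(\epsilon\sqrt n\,\zeta)\le C(n^{-1/2}+\epsilon)$ in total variation. Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Lemma S2.** *Under (D1)–(D3), $d_{TV}(q_n,q_\infty)\to0$.*

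*Proof.* We first pass to independent observations. Let $\xi\sim N(0,I_n)$, $\xi_c=\xi-\bar\xi\mathbf 1$ and $u=\xi_c/\|\xi_c\|$. Then

$$
\alpha\mathbf 1+\tau\xi=\alpha'\mathbf 1+\tau'\sqrt m\,u,\qquad(\alpha',\tau')=\big(\alpha+\tau\bar\xi,\ \tau\|\xi_c\|/\sqrt m\big),
$$

and $u$ is independent of $(\alpha',\tau',\phi)$. The pair $(\alpha',\tau')$ is the image of $(\alpha,\tau)$ under an independent linear map that tends to the identity in probability. By (D2) and the $L_1$-continuity of linear changes of variables, the law of $(\alpha',\tau',\phi)$ tends to $\pi$ in total variation. We may therefore suppose that, given $\vartheta=(\alpha,\tau,\phi)$, $r$ is the sample correlation of $n$ independent copies of the pair in (D3).

Fix $\vartheta$. By the delta method, $\sqrt n(r-\rho)$ converges weakly to $N(0,\varsigma^2)$ for some $\varsigma=\varsigma(\vartheta)\ge0$. Moreover, it is an affine function of the third coordinate of $W_n$, with coefficients determined by $y$ and the first two coordinates. The slope is $n/(\|\xi_c\|\,\|y-\bar y\mathbf 1\|)$, which converges in probability to a positive constant.

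By Lemma S1, $\sqrt n(r-\rho)$ is thus within $o(1)$ in total variation of a variable $B_n+\kappa\zeta$, where $\kappa>0$ is constant and $\zeta\sim N(0,1)$ is independent of $B_n$. Such variables have uniformly bounded and uniformly Lipschitz densities. By the Arzelà–Ascoli and Scheffé theorems, $\varsigma>0$ and the convergence to $N(0,\varsigma^2)$ holds in total variation.

Now integrate over $\vartheta$. By dominated convergence, $r$ is within $o(1)$ in total variation of $\rho(\vartheta)+\varsigma(\vartheta)\zeta/\sqrt n$. Rounding $\varsigma$ to an integer power of $1+\epsilon$ changes this law by $O(\epsilon)$, uniformly in $n$. On each of the countably many level sets of the rounded value, $\rho$ has a sub-probability density by (D3). Its convolution with a shrinking normal kernel converges to it in $L_1$. Sum over the level sets and let $\epsilon\to0$. ∎

**Lemma S3.** *Assume (C1), (C3) and (D4), and let $\hat\gamma$ maximize $R_\gamma$ over $\Gamma_n$. Under any sequence of laws $P_q$,*

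$$
\|H_{\hat\gamma}v-ru\|=O_P\big(\sqrt{K_n/n}\big).
$$

*In particular, $R_{\hat\gamma}-|r|=O_P(\sqrt{K_n/n})$.*

*Proof.* The norm is a function of $(\gamma,a,S)$, so we may take $v$ as in (S.5). Suppose that the true model $\gamma$ lies in $\Gamma_n$, which has probability tending to 1. Then

$$
\|v-H_{\hat\gamma}v\|\le\|v-H_\gamma v\|\le\|v-ru\| .
$$

Put $x=H_{\hat\gamma}v-ru$, and let $H_{\gamma'\cup\gamma}$ project on the sum of the two column spaces. Squaring the display gives

$$
\|x\|^2\le2(v-ru)^Tx\le2\|x\|\max_{\gamma'\in\Gamma_n}\|H_{\gamma'\cup\gamma}\,\omega\| .
$$

Write $\omega=\zeta/\|\zeta\|$, with $\zeta$ standard normal on $\{\mathbf 1,u\}^\perp$. Given $(\theta,Z)$, each $\|H_{\gamma'\cup\gamma}\zeta\|^2$ is chi-square with at most $2K_n$ degrees of freedom. Since $|\Gamma_n|\le e^{K_n}$ and $Ee^{\chi^2_d/4}=2^{d/2}$, their maximum exceeds $t$ with probability at most $(2e)^{K_n}e^{-t/4}$. The maximum is therefore $O_P(K_n)$, while $\|\zeta\|^2/n\to1$ in probability. ∎

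## S4. Proof of Theorem 3 and Corollary 1

**Part (i).** By Section S2, $p_\infty(\cdot\mid S)$ is the conditional law of $\gamma$ under $P_{q_\infty}$, and $d_{TV}(P_{q_n},P_{q_\infty})=d_{TV}(q_n,q_\infty)$. Apply (S.1) and Lemma S2.

**Part (ii).** The idea is that $|r|$ can be estimated from $S$, so its prior density cancels across models.

Let $\tilde P$ be the law $P_q$ with $q_\gamma\equiv1/2$, and let $\tilde E$ be its expectation. Under $\tilde P$ the posterior is (1) and $|r|$ is uniform on $(0,1)$. As $U$ is symmetric, (S.6) shows that replacing $q_n$ by its even part leaves the law of $(\gamma,S)$ unchanged. After this replacement, the density with respect to $\tilde P$ is $w=w_n(|r|)$, where $w_n(t)=q_n(t)+q_n(-t)$. Hence, for any bounded function $g$ of $S$,

$$
\epsilon_n=\tfrac12\tilde E\,\big|\tilde E(w\mid\gamma,S)-\tilde E(w\mid S)\big|\le\tilde E\,|w-g(S)| .
$$

Define $w_\infty$ from $q_\infty$ in the same way. Choose a continuous $w^\circ$ on $[0,1]$ with $\|w^\circ-w_\infty\|_1\le\epsilon$, and take $g(S)=w^\circ(R_{\hat\gamma})$. Then

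$$
\epsilon_n\le\|w_n-w_\infty\|_1+\epsilon+\tilde E\,\big|w^\circ(|r|)-w^\circ(R_{\hat\gamma})\big| .
$$

The first term vanishes by Lemma S2. The last vanishes by Lemma S3 under $\tilde P$, since $w^\circ$ is bounded and uniformly continuous. Let $\epsilon\to0$.

**Corollary 1.** For any $g(\gamma,S)$ with values in $[0,1]$,

$$
\Big|Eg(\gamma,S)-E\sum_{\gamma'}g(\gamma',S)\,\tilde p(\gamma'\mid S)\Big|\le\epsilon_n .
$$

For (i) let $g$ be the coverage indicator, and for (ii) the false discovery proportion. For (iii) apply the bound to the losses of both rules. ∎

## S5. Proof of Theorem 4

We use the logarithmic Sobolev inequality on the unit sphere of dimension $d\ge1$ (Mueller and Weissler, 1982). If $h$ is a positive, continuously differentiable density with respect to the uniform law, then

$$
\int h\log h\le\frac1{2d}\int\|\nabla\log h\|^2\,h . \tag{S.8}
$$

Two designs with the same summary $T$ have the same projection on $\mathcal V$, and their projections on $\mathcal V^\perp$ have the same Gram matrix. They therefore differ by an element of $\mathcal O_k$. So the law of $OZ$, for $O$ Haar on $\mathcal O_k$, depends only on $T$. Call it $Q_T$.

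By (S.4), the law of $Z$ given $(\theta,T)$ has density $f(y\mid\eta,\phi)/\bar f(\theta)$ with respect to $Q_T$. If $\eta_\perp=0$, this density is 1. Otherwise it is a function $h$ of $\omega=\eta_\perp/\|\eta_\perp\|$, and under $Q_T$ this vector is uniform on a sphere of dimension at least $n-k-2$.

Let $P_\perp$ project on $\mathcal V^\perp$. Since $P_\perp\eta_0=P_\perp\nabla\ell(\eta_0)=0$, the spherical gradient satisfies

$$
\|\nabla\log h\|\le\|\eta_\perp\|\,\|P_\perp\nabla\ell(\eta)\|\le\|\eta-\eta_0\|\,\|\nabla\ell(\eta)-\nabla\ell(\eta_0)\| .
$$

The factor $\|\eta-\eta_0\|$ is a function of $(\theta,T)$. Thus (S.8) and Pinsker's inequality give

$$
\mathrm{KL}(P_{Z\mid\theta,T},Q_T)\le J/2,\qquad d_{TV}(P_{Z\mid\theta,T},Q_T)\le\min\{1,\sqrt J/2\}.
$$

Let $P'$ be the joint law under which $(\theta,T)$ is unchanged and $Z\mid\theta,T\sim Q_T$. The law of $\theta$ given $(T,Z)$ is $p(\cdot\mid T)$ under $P'$, and $p(\cdot\mid y,Z)$ under $P$. The first bound follows from the chain rule for KL divergence, and the second from (S.1). ∎

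## S6. Proof of Corollary 2

The summary meets the conditions of Theorem 4 with $k=4$, so it suffices to show that $J\to0$ in probability.

**The direction.** Put $\xi=\sqrt m\,u$. The coordinates of a uniform unit vector are sub-Gaussian, which gives

$$
P(\|\xi\|_\infty>t)\le2ne^{-t^2/2}. \tag{S.9}
$$

Lemma S2 gives $1/|r|=O_P(1)$, so Lemma S3 yields $\|\mathrm{sign}(r)v_2-\xi\|=O_P(\sqrt{K_n})$. By (S.9), with probability tending to 1, truncation does not increase this distance. Hence $\hat\xi=\mathrm{sign}(r)v_3$ satisfies $\|\hat\xi-\xi\|=O_P(\sqrt{K_n})$.

**The two-parameter fit.** Let $B=(\mathbf 1,\hat\xi)$, $x_*=(\alpha,\tau)^T$ and $\psi(x)=\ell(Bx)/n$. The entries of $\eta$ and $Bx_*$ are uniformly $O_P(\sqrt{\log n})$. With probability tending to 1, they therefore lie in an interval on which $b''\le L_n$. Writing $\varepsilon=y-b'(\eta)$,

$$
n\nabla\psi(x_*)=(\mathbf 1,\xi)^T\varepsilon+(0,\hat\xi-\xi)^T\varepsilon+B^T\{b'(\eta)-b'(Bx_*)\}.
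$$

Given $(\theta,Z)$, the $\varepsilon_i$ are independent and centered with variances $b''(\eta_i)$. So the first term is $O_P(\sqrt{nL_n})$. By Cauchy–Schwarz the other two are $O_P(L_n\sqrt{nK_n})$. Thus $\nabla\psi(x_*)=O_P(L_n\sqrt{K_n/n})=o_P(1)$.

For $\|x-x_*\|\le1$,

$$
-\nabla^2\psi(x)\succeq\Big(\inf_{|t|\le|\alpha|+\tau+2}b''(t)\Big)\ \frac1n\sum_{i:|\hat\xi_i|\le1}(1,\hat\xi_i)^T(1,\hat\xi_i).
$$

The infimum is positive, and its law does not depend on $n$. Since $\|\hat\xi-\xi\|^2=o_P(n)$, the empirical law of the $\hat\xi_i$ converges in probability to $N(0,1)$. So the average converges to a positive-definite matrix. By concavity, with probability tending to 1, $\psi$ has a maximizer, which lies within $O_P(L_n\sqrt{K_n/n})$ of $x_*$. Therefore

$$
\|\eta_0-\eta\|=O_P(L_n\sqrt{K_n}),\qquad\|\eta_0\|_\infty=O_P(\sqrt{\log n}).
$$

**The bound on $J$.** The event $\|\eta_0\|_\infty\le(\log n)^{2/3}$ is determined by $T$ and has probability tending to 1. On it,

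$$
\|b'(\eta)-b'(\eta_0)\|\le(L_n+D_n)\|\eta-\eta_0\|,\qquad D_n=Le^{L\|\eta\|_\infty}\,\mathrm I\{\|\eta\|_\infty>(\log n)^{2/3}\}.
$$

By (S.9), $E(D_n^2\mid\alpha,\tau)\to0$ for every $(\alpha,\tau)$. Markov's inequality, applied given $(\alpha,\tau)$, shows that $E(D_n^2\mid\theta,T)=o_P(1)$. Hence $J=O_P(L_n^6K_n^2/n)=o_P(1)$. ∎

## S7. Proof of Theorem 5

We express the claim through a ratio of partition functions, bound this ratio for Gaussian $w_{ij}$, and then change the law of the $w_{ij}$. Put

$$
N_1=\tilde\Pi^{\otimes M}\{(\theta^1,\dots,\theta^M):(\theta,\theta^1,\dots,\theta^M)\in\mathcal A_n\},\qquad N_2=\tilde\Pi^{\otimes(M+1)}(\mathcal A_n),
$$

and $\Lambda=\log(N_1/N_2)$. The measures $\tilde\Pi$ and $\Pi$ have the same null sets. So the claim is trivial if $N_2=0$, and whether $N_1=0$ depends only on $\theta$. For such $\theta$ set $\Lambda=-\infty$; they contribute nothing below.

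Let $t_n=\frac14\log(1/\delta_n)$, which tends to infinity. The probability in the theorem is

$$
E\big[N_1\,\mathrm I\{N_2\le\delta_n\}\big]\le P(\Lambda>2t_n)+\delta_n^{1/2}. \tag{S.10}
$$

### Step 1: Gaussian designs

Let $P_0$ be the law when $w_{ij}\sim N(0,1)$, and put $\xi=Z\beta/\tau$. Then $(\xi,y)$ is independent of $\theta$, and

$$
Z=\xi\,(AA^T\beta/\tau)^T+Z',
$$

where, given $\theta$, the rows of $Z'$ are i.i.d. centered Gaussian and independent of $(\xi,y)$. We have $E\tilde y_i=0$, $E\tilde y_i^2=\tau^2+\sigma^2=:\kappa^2$ and, by Stein's identity, $E\xi_i\tilde y_i=\tau$. A binary variable is not perfectly correlated with a normal one, so $\sigma^2>0$.

Define a second law $Q$ by keeping the law of $(\theta,y,Z')$ and drawing the $\xi_i$ independently from $N(\tau\tilde y_i/\kappa^2,\sigma^2/\kappa^2)$. The density of this distribution relative to $N(0,1)$ is $N(\tilde y_i;\tau\xi_i,\sigma^2)/N(\tilde y_i;0,\kappa^2)$. So (5) is the exact posterior under $Q$. Consequently $E_Q(N_1\mid y,Z)=N_2$, and $Q(\Lambda>t_n)\le e^{-t_n}$ by Markov's inequality.

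Let $W_n$ be the statistic of Lemma S1 for the pairs $(\xi_i,\tilde y_i)$. Its centering is $EX_1=(0,1,\tau)$ under both laws. The variable $\Lambda$ is a function of $(\theta,Z^TZ,Z^T\tilde y)$. By rotation invariance of $Z'$, its conditional law given $(\xi,y)$ depends only on $(y,W_n)$, and is the same under $P_0$ and $Q$.

The law of $y$ is also the same under both. By Lemma S1, both conditional laws of $W_n$ given $y$ are asymptotically normal in total variation, with tight means and fixed nonsingular covariances. The two laws of $(y,W_n)$ are therefore mutually contiguous, and

$$
P_0(\Lambda>t_n)\to0 . \tag{S.11}
$$

### Step 2: changing the design

Let $g$ be a smooth function with $\mathrm I_{(2,\infty)}\le g\le\mathrm I_{(1,\infty)}$. We show that, for large $n$,

$$
\big|Eg(\Lambda/t_n)-E_0\,g(\Lambda/t_n)\big|\le\frac{Cn}{t_ns_n}. \tag{S.12}
$$

The right side tends to 0, so (S.10)–(S.12) prove the theorem.

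We replace the observations one at a time. Condition on $\theta$ and on all observations but one. Write the remaining one as $(y,w)$, with $w\in\mathbb R^d$, and put $c=A^T\beta$ and $c^l=A^T\beta^l$.

The variable $\Lambda$ is a signed sum of the logarithms of three integrals: the unnormalized versions of $N_1$ and $N_2$, and the normalizing constant of (5). Each integrates over at most $M+1$ copies $\theta^l$. The observation enters it through the factor $e^{-D^2/2\sigma^2}$, where

$$
D^2=\sum_l(\tilde y-w^Tc^l)^2 .
$$

For each integral, let $\langle\cdot\rangle_w$ be the normalized average that includes this factor, and $\langle\cdot\rangle_-$ the one that omits it. Let $\Lambda_-$ be the value of $\Lambda$ without the observation, and put

$$
\Phi(w)=\sum_{y\in\{0,1\}}F(w^Tc)^y\{1-F(w^Tc)\}^{1-y}\,\big[g(\Lambda/t_n)-g(\Lambda_-/t_n)\big].
$$

It suffices to show that $E\Phi(w)$ differs by at most $C/(t_ns_n)$ between the two laws of $w$.

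**Derivatives.** Let $B_j=|c_j|+\sum_l|c^l_j|$ and $\epsilon=s_n^{-1/4}$. By (E3), $\sum_jB_j^4\le C/s_n$ and $B_j\le C\epsilon$. Differentiation and Jensen's inequality give, for $1\le i\le4$,

$$
\big|\partial_j^i\log\langle e^{-D^2/2\sigma^2}\rangle_-\big|\le C\langle B_j^i(1+D)^i\rangle_w,\qquad
\big|\log\langle e^{-D^2/2\sigma^2}\rangle_-\big|\le C\langle D^2\rangle_- .
$$

Also $|\partial_j^iF(w^Tc)|\le C|c_j|^i$. For $t_n\ge1$, the product rule and Hölder's inequality yield

$$
|\partial_j^4\Phi(w)|\le\frac C{t_n}\sum\Big\{\langle B_j^4(1+D)^4\rangle_w+c_j^4\langle D^2\rangle_-\Big\}, \tag{S.13}
$$

where the sum is over the two values of $y$ and the three integrals.

**Interpolation.** Let $\lambda_0=N(0,1)$, let $\lambda_1$ be the law in (E1), and let $w$ have i.i.d. entries from $(1-t)\lambda_0+t\lambda_1$. Write $w^{j,x}$ for $w$ with entry $j$ set to $x$. Then

$$
\frac d{dt}E\Phi(w)=\sum_j\int E\Phi(w^{j,x})\,(\lambda_1-\lambda_0)(dx).
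$$

The first three moments of $\lambda_0$ and $\lambda_1$ agree. By Taylor's theorem, the absolute value of this derivative is at most

$$
\int x^4\sum_jE\sup_{|x'|\le|x|}\big|\partial_j^4\Phi(w^{j,x'})\big|\ (\lambda_0+\lambda_1)(dx). \tag{S.14}
$$

To sum over $j$, we compare each average with the one at $w$. The supremum does not depend on $w_j$, and $P(|w_j|\le2)\ge3/4$. At the cost of a factor $4/3$, we may thus restrict the $j$th expectation to $|w_j|\le2$. On this event, moving from $w$ to $w^{j,x'}$ changes $D$ by at most $C\epsilon(1+|x|)$, and $D^2$ by at most $C\epsilon(1+x^2+D^2)$. Using $1/\langle e^{-X}\rangle\le\langle e^X\rangle$ for the normalization,

$$
\langle B_j^4(1+D)^4\rangle_{w^{j,x'}}\le C(1+x^4)\,e^{C\epsilon x^2}\,\big\langle B_j^4(1+D)^4e^{C\epsilon D^2}\big\rangle_w\,\big\langle e^{C\epsilon D^2}\big\rangle_w .
$$

The sum over $j$ of the right side is at most

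$$
\frac C{s_n}(1+x^4)\,e^{C\epsilon x^2}\,\big\langle(1+D)^8e^{2C\epsilon D^2}\big\rangle_w .
$$

The function being averaged increases with $D$, whereas the weight $e^{-D^2/2\sigma^2}$ decreases. By Chebyshev's association inequality, the bound remains valid with $\langle\cdot\rangle_-$ in place of $\langle\cdot\rangle_w$.

The measure in $\langle\cdot\rangle_-$ does not depend on $w$. Each $w^Tc^l$ is sub-Gaussian with a fixed constant, because $\|c^l\|_2=\tau$. Since $\epsilon\to0$, the expectation of the last average is bounded for large $n$. The second term in (S.13) contributes at most $C(1+x^2)/s_n$ after summing over $j$ and taking expectations. Finally, the integral over $x$ in (S.14) is bounded for small $\epsilon$, as $\lambda_0$ and $\lambda_1$ are sub-Gaussian.

Hence (S.14) is at most $C/(t_ns_n)$. Integrating over $t$ and summing over the $n$ observations gives (S.12). ∎

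## S8. Proof of Corollary 3

For $M\ge1$ put

$$
X(\gamma^0,\dots,\gamma^M)=\frac1p\sum_j(\gamma^0_j-\gamma^M_j)\,\gamma_j^1\cdots\gamma_j^{M-1}.
$$

Under $\tilde\Pi^{\otimes(M+1)}$ its second moment is at most $2p^{-2}\sum_{j,j'}|\mathrm{Cov}_{\tilde\Pi}(\gamma_j,\gamma_{j'})|$. Fix $x>0$ and take $\mathcal A_n=\{|X|>x\}$. There is then a sequence $\delta_n\to0$ such that $\tilde\Pi^{\otimes(M+1)}(\mathcal A_n)\le\delta_n$ with probability tending to 1.

Theorem 5 gives $X(\gamma,\gamma^1,\dots,\gamma^M)\to0$ in probability, and hence in $L_1$. Averaging over the posterior draws proves the claim for $g(t)=t^{M-1}$. The general case follows by uniform approximation with polynomials. ∎
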